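# Tangent-space regression on M/EEG covariances is exact for five link functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression in a tangent space of covariance matrices is a standard way to predict from magneto- and electroencephalography (M/EEG). It is justified by a generative model in which the target is a linear combination of transformed source powers $f(p_j)$. For every mixing matrix, the Euclidean metric makes the regression exact when $f(p)=p$, and the affine-invariant metric does so when $f(p)=\log p$. We ask which other link functions admit such a metric. Up to affine changes there are exactly five: $p^{-2}$, $p^{-1}$, $\log p$, $p$ and $p^2$. The only assumption is that the metric is unchanged when the polarity of a sensor is reversed, and for two sensors no assumption is needed. In particular, no such metric extends the known guarantee of the Wasserstein metric for $\sqrt p$ from orthogonal to arbitrary mixing. We also show that an orthogonally invariant metric is exact for $\log p$ only if it is affine-invariant. Finally, a smooth feature map fixed in advance, of any finite dimension, can be exact only if $f$ is a Laurent polynomial. The logarithmic link therefore requires a representation adapted to the data.

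## 1 Introduction

M/EEG sensors record an unknown linear mixture of brain sources. Riemannian methods avoid estimating this mixture: they map each covariance matrix to the tangent space at the sample mean and fit a linear model there [1].

Sabbagh, Ablin, Varoquaux, Gramfort and Engemann [2] explained when this is exact. They pair the Euclidean metric with the link $f(p)=p$ and the geometric (affine-invariant) metric with $f(p)=\log p$. They also pair the Wasserstein metric with $f(p)=\sqrt p$, provided the mixing matrix is orthogonal. Their model has since been used to compare pipelines [3], to interpret regression weights [4] and to align recordings [5]. These works give sufficient conditions for particular metrics, and we know of no converse. Since there are infinite-dimensional families of metrics to choose from [6], one might expect every reasonable link to have one.

The closest classification comes from the theory of matrix means. Pálfia [7] proved that the Kubo–Ando means which are geodesics of an affine connection are the power means, and that these connections are in general not metric; see also [8, 9]. Such means commute with all congruences, so an average of mixed covariances is again a mixed covariance. Exact regression does not require this property, and dropping it changes the answer.

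In this article we classify the links that admit an exact metric. The list includes $p^2$ and $p^{-2}$, through metrics whose Fréchet mean leaves the generative model. Most of the proof consists in showing that this mechanism gives no further link. We then characterize the metrics that are exact for the logarithm, treat feature maps that do not depend on the data, and extend the classification to rank-reduced covariances.

**Notations.** We write $\mathcal S_P$ for the symmetric $P\times P$ matrices, $\mathcal S_P^{++}$ for the positive definite ones, and $\mathcal S^+_{P,R}$ for the positive semidefinite ones of rank $R$. The operator $\operatorname{diag}$ builds a diagonal or block-diagonal matrix. For vectors, $a\odot b=ab^\top+ba^\top$. The $k$-th differential of $\Phi$ at $C$ is $D^k\Phi_C$. Smooth means $C^\infty$. Riemannian metrics are smooth and need not be complete.

**Background and generative model.** Fix $1\le Q<P$. For an invertible mixing matrix $A$, the model $\mathcal M_A$ of [2] consists of the covariances

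$$
C=A\operatorname{diag}(p_1,\dots,p_Q,\Sigma)A^\top,\qquad p_j>0,\quad \Sigma\in\mathcal S^{++}_{P-Q}. \tag{1}
$$

The source powers $p_j$ and the noise covariance $\Sigma$ vary between subjects, while $A$ is shared. The target is

$$
y=\sum_{j=1}^Q\alpha_jf(p_j). \tag{2}
$$

A *link* is any continuous nonconstant function $f:(0,\infty)\to\mathbb R$. Regressions include an intercept, so we call $f$ and $c_0+c_1f$ *equivalent* when $c_1\ne0$.

## 2 Theoretical background on exact vectorizations

### 2.1 Regression in the tangent space

We use the following facts about Fréchet means [10]. Every point of a Riemannian manifold is the center of arbitrarily small convex balls $U$ with two properties. For $M\in U$, the logarithm $\operatorname{Log}_M$ is a chart on $U$ that depends smoothly on $M$. For points $C_i\in U$ and probability weights $t_i$, the Fréchet mean is unique, depends continuously on the weights, and is the only $M\in U$ satisfying

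$$
\sum_i t_i\operatorname{Log}_M(C_i)=0. \tag{3}
$$

If $\mathcal N$ is a totally geodesic submanifold through the center and $U$ is small enough, then logarithms between points of $\mathcal N\cap U$ are tangent to $\mathcal N$, and means of such points lie in $\mathcal N$.

**Definition.** A metric on $\mathcal S_P^{++}$ is *exact for $f$* if every point has a neighborhood $U$ with the following property. For every invertible $A$, every $\alpha$, and every finite sample $C_1,\dots,C_N\in\mathcal M_A\cap U$ with Fréchet mean $\overline C$, the targets $y_i$ are an affine function of the vectors $\operatorname{Log}_{\overline C}(C_i)$.

The metric cannot depend on $A$ or on the sample, but the regression coefficients can. Restricting to small neighborhoods ensures that the pipeline is defined, and makes our negative results stronger.

### 2.2 Invariances

A metric is *affine-invariant* if $C\mapsto WCW^\top$ is an isometry for every invertible $W$. It is *orthogonally invariant* if this holds for orthogonal $W$, and *polarity-invariant* if it holds for $W=\operatorname{diag}(\pm1,\dots,\pm1)$.

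Polarity invariance says that the sign convention of each sensor is irrelevant. It holds for all orthogonally invariant metrics, including the Euclidean, geometric, log-Euclidean and Wasserstein metrics. It also holds for the Cholesky and log-Cholesky metrics.

The affine-invariant metrics are [6]

$$
g_C(X,X)=\gamma\operatorname{Tr}(C^{-1}XC^{-1}X)+\delta\operatorname{Tr}(C^{-1}X)^2,\qquad \gamma>0,\quad\gamma+P\delta>0. \tag{4}
$$

They all have the same Levi-Civita connection, and hence the same logarithms and means.

## 3 Exact regression models for M/EEG

### 3.1 Links that admit a Riemannian metric

For $k\neq0$, the power-Euclidean distance is $\|C^k-C'^k\|_F$ [11]. Its tangent vectors at $\overline C$ are, up to a linear isomorphism, the matrices $C^k-\overline C^{\,k}$.

**Proposition 1 (Power vectorization).** *For $k\in\{-2,-1,1,2\}$, the power-Euclidean metric of exponent $k$ is exact for $f(p)=p^k$.*

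*Proof.* For $j\le Q$, let $a_j$ and $w_j$ be the $j$-th columns of $A$ and $A^{-\top}$. By (1), $Cw_j=p_ja_j$, and $w_j^\top a_j=1$. On the whole of $\mathcal M_A$ we therefore have

$$
p_j=w_j^\top Cw_j,\qquad p_j^{-1}=a_j^\top C^{-1}a_j,\qquad
p_j^2=\frac{w_j^\top C^2w_j}{\|a_j\|^2},\qquad p_j^{-2}=\frac{a_j^\top C^{-2}a_j}{\|w_j\|^2}.
$$

Each right-hand side is linear in the corresponding power of $C$. ∎

The case $k=1$ is [2, Prop. 1], and the logarithmic link is covered by [2, Prop. 2]. Our main result is that the list is now complete.

**Proposition 2 (The five links).** *There is a polarity-invariant metric on $\mathcal S_P^{++}$ that is exact for $f$ if and only if $f$ is equivalent to one of*

$$
p^{-2},\qquad p^{-1},\qquad \log p,\qquad p,\qquad p^2.
$$

*For $P=2$, the same holds among all Riemannian metrics.*

The proof is in Appendix A.4. A dimension count first shows that $f$ is a power or a logarithm. If the models obtained by mixing two sensors are totally geodesic, a curvature argument leaves $p^{-1}$, $\log p$ and $p$. Otherwise, a single matrix $M$ is a weighted Fréchet mean for an open set of these models. The fixed map $\operatorname{Log}_M$ must then be exact for all of them, and this forces the exponent to be $\pm1$ or $\pm2$.

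The guarantee for the logarithm in [2] is derived from affine invariance. The converse also holds.

**Proposition 3 (Necessity of affine invariance).** *An orthogonally invariant metric on $\mathcal S_P^{++}$ is exact for $\log p$ if and only if it has the form (4). For $P=2$, orthogonal invariance need not be assumed.*

The proof is in Appendix A.5.

### 3.2 Links that admit a fixed feature map

One could give up the metric and use more features. Call a map $\Phi:\mathcal S_P^{++}\to\mathbb R^K$ *exact for $(f,A)$* if each $f(p_j)$, $j\le Q$, is an affine function of $\Phi(C)$ on $\mathcal M_A$. Here $K$ is any finite number.

**Proposition 4 (Fixed features).** *If $f(p)=\sum_{k=-m}^m c_kp^k$ is a Laurent polynomial, some smooth $\Phi$ is exact for $(f,A)$ for all invertible $A$. Conversely, suppose that $\Phi$ is smooth near $A_0A_0^\top$ and exact for $(f,A)$ for all $A$ near an invertible matrix $A_0$. Then $f$ is a Laurent polynomial.*

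The proof is in Appendix A.2. For $f=\log$, every smooth feature map thus fails on a dense set of mixing matrices. The same is true of maps that are smooth only on a dense open set, such as ReLU networks with frozen weights.

### 3.3 Rank-reduced covariances

Let $1\le Q<R<P$. In (1), take $A\in\mathbb R^{P\times R}$ of rank $R$ and $\Sigma\in\mathcal S_{R-Q}^{++}$. This describes data of rank $R$ in a common unknown subspace. Exactness of a metric on $\mathcal S^+_{P,R}$ is defined as before.

**Proposition 5 (Fixed rank).** *There is a polarity-invariant metric on $\mathcal S^+_{P,R}$ that is exact for $f$ if and only if $f$ is equivalent to one of the five links of Proposition 2.*

The proof is in Appendix A.6. Although $\mathcal S^+_{P,R}$ carries no continuous affine-invariant distance [12], the list of links is unchanged.

## 4 Examples

**A mean outside the model.** Take $P=2$, with powers $p_1,p_2$ and non-orthogonal patterns $a_1,a_2$. The $(j,l)$ entry of $A^{-1}C^2A^{-\top}$ is $p_jp_l\,a_j^\top a_l$. If the mean $(\frac1N\sum_i C_i^2)^{1/2}$ lies in $\mathcal M_A$, then

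$$
\Big(\sum_i p_{i,1}p_{i,2}\Big)^2=\sum_i p_{i,1}^2\sum_i p_{i,2}^2 ,
$$

so the two powers are proportional across subjects. For all other samples the mean is outside the model, yet the regression of Proposition 1 is exact.

**Standard metrics.** Taking $A=I$ with diagonal noise leaves a single candidate link for each metric below. Our results decide whether that link is exact for all $A$.

| Metric | Candidate link | Exact for all $A$ | Reason |
|---|---|---|---|
| Geometric | $\log p$ | yes | [2] |
| Power-Euclidean | $p^k$ | if and only if $k\in\{\pm1,\pm2\}$ | Props. 1, 2 |
| Wasserstein, Cholesky | $\sqrt p$ | no | Prop. 2 |
| Log-Euclidean, log-Cholesky | $\log p$ | no | Prop. 4 |

**Other powers through whitening.** The argument of [2, Prop. 2] handles every power if the features need not come from a fixed metric. Let $M$ be the arithmetic mean of the sample, with source powers $\bar p_j$. For $C\in\mathcal M_A$, the vector $M^{1/2}w_j$ is an eigenvector of $M^{-1/2}CM^{-1/2}$ with eigenvalue $p_j/\bar p_j$. Hence $p_j^\theta$ is linear in $(M^{-1/2}CM^{-1/2})^\theta$. For $\theta=1/2$, Propositions 2 and 4 show that neither a fixed polarity-invariant metric nor a fixed smooth feature map can replace this whitening step.

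## 5 Discussion

The pairing of links with metrics introduced in [2] extends to five links and no further. Among orthogonally invariant metrics, the logarithmic link singles out the affine-invariant family. Its data-dependent reference point cannot be replaced by any finite number of fixed smooth features.

These results concern exactness and do not bound the size of the bias when it fails. A metric excluded here may still predict well, as the Wasserstein metric does in the experiments of [2]. For $P\ge3$, we do not know whether polarity invariance can be removed from Proposition 2.

## References

[1] A. Barachant, S. Bonnet, M. Congedo and C. Jutten. Multiclass brain–computer interface classification by Riemannian geometry. *IEEE Trans. Biomed. Eng.*, 59, 2012.

[2] D. Sabbagh, P. Ablin, G. Varoquaux, A. Gramfort and D. A. Engemann. Manifold-regression to predict from MEG/EEG brain signals without source modeling. *NeurIPS*, 2019. arXiv:1906.02687.

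[3] D. Sabbagh, P. Ablin, G. Varoquaux, A. Gramfort and D. A. Engemann. Predictive regression modeling with MEG/EEG: from source power to signals and cognitive states. *NeuroImage*, 222, 2020.

[4] R. J. Kobler et al. On the interpretation of linear Riemannian tangent space model parameters in M/EEG. arXiv:2107.14398, 2021.

[5] S. Li et al. SPDAlign: interpretable Riemannian alignment for EEG forward modeling shifts. arXiv:2610.06315, 2026.

[6] Y. Thanwerdas and X. Pennec. O(n)-invariant Riemannian metrics on SPD matrices. arXiv:2109.05768, 2021.

[7] M. Pálfia. Semigroups of operator means and generalized Karcher equations. arXiv:1208.5603, 2012.

[8] A. Ohara. Geodesics for dual connections and means on symmetric cones. *Integral Equations and Operator Theory*, 50, 2004.

[9] F. Nielsen and K. Okamura. Dual-connection midpoint matrix means and their Gauss composition. arXiv:2609.07551, 2026.

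[10] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30, 1977.

[11] I. L. Dryden, A. Koloydenko and D. Zhou. Non-Euclidean statistics for covariance matrices, with applications to diffusion tensor imaging. *Ann. Appl. Stat.*, 3, 2009.

[12] S. Bonnabel and R. Sepulchre. Riemannian metric and geometric mean for positive semidefinite matrices of fixed rank. *SIAM J. Matrix Anal. Appl.*, 31, 2009.

[13] V. Timorin. Planarizations and maps taking lines to linear webs of conics. arXiv:1108.1612, 2011.

## A Appendix

### A.1 Preliminaries on two sensors

A *frame* is an invertible $2\times2$ matrix $B$ with columns $a,b$. We call it a frame *of* $C=BB^\top$. Its *flat* is

$$
\mathcal F_B=\{p_1aa^\top+p_2bb^\top:\ p_1,p_2>0\}.
$$

For a map $\Phi$, put $\Phi_B(p_1,p_2)=\Phi(p_1aa^\top+p_2bb^\top)$. By simultaneous diagonalization, every tangent vector to $\mathcal S_2^{++}$ is tangent to a flat. A congruence preserves these notions and can send any given frame to $I$.

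Near the frame $I$ we use coordinates $(s,u,x,y)$ in a small box around $(0,0,1,1)$. Set

$$
a_u=(1,u)^\top,\qquad b_s=(-s,1)^\top,\qquad w_s=(1,s)^\top .
$$

The frame has columns $\sqrt{x/(1+su)}\,a_u$ and $\sqrt y\,b_s$, so that

$$
C=\frac{x}{1+su}\,a_ua_u^\top+y\,b_sb_s^\top,\qquad Cw_s=xa_u,\qquad\det C=xy(1+su). \tag{5}
$$

Thus $(s,u)$ labels the flat, and $x,y$ are rescaled powers on it. The frames of a fixed matrix $C=(c_{ij})$ near $I$ are parametrized by $s$, with

$$
x=c_{11}+c_{12}s,\qquad u=u_C(s):=\frac{c_{12}+c_{22}s}{c_{11}+c_{12}s}. \tag{6}
$$

For $C=\operatorname{diag}(1,\tau)$, this gives $x=1$ and $u=\tau s$.

The next lemma is a variant of the classical fact that a function which is rational along lines is rational; compare [13].

**Lemma 1.** *Let $r(s,u)$ be smooth near $0$, and let $\varepsilon>0$ be small. Suppose that for each $\tau$ in a bounded open interval, $r(s,\tau s)$ is a quotient of polynomials of degree at most $d$ on $|s|<\varepsilon$. Then $r$ is rational on a nonempty open subset of the sector swept out by these segments. If all the restrictions are polynomials of degree at most $d$, then $r$ is a polynomial on the sector.*

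*Proof.* Seek polynomials $n,m$ in $s$, of degree at most $d$, such that

$$
n(s)-m(s)\,r(s,\tau s)=O(s^{2d+1}).
$$

These are $2d+1$ homogeneous linear equations in $2d+2$ unknowns, with coefficients polynomial in $\tau$. They have a nonzero solution polynomial in $\tau$, and necessarily $m\not\equiv0$. For fixed $\tau$, the left side is a rational function whose numerator has degree at most $2d$, so it vanishes identically. Hence $r(s,u)=n(s,u/s)/m(s,u/s)$ wherever the denominator is nonzero.

In the polynomial case, $r$ agrees on each segment with its Taylor polynomial of degree $d$ at $0$. ∎

### A.2 Proof of Proposition 4

**Lemma 2.** *Let $f$ be smooth and let $\mathcal B$ be a nonempty open set of frames. Let $\Phi$, with values in $\mathbb R^K$, be smooth on $\{BB^\top:B\in\mathcal B\}$. Suppose that for all $B\in\mathcal B$ and all $c$ in a fixed interval around $1$, the function $f(cp_1)$ is an affine function of $\Phi_B$ near $(1,1)$. Then $f$ is rational on some open interval.*

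*Proof.* Append the constant $1$ to $\Phi$. Let $W(B)$ be the span of all partial derivatives of $\Phi_B$ at $(1,1)$, including order zero. Choose $B\in\mathcal B$ maximizing $\dim W(B)$, and move it to $I$ by a congruence.

In the coordinates (5), select finitely many derivatives $\partial_x^i\partial_y^j\Phi$ that form a basis of $W(I)$. Let $J$ be the matrix with these columns. By maximality, they form a basis of $W$ throughout a small box. The columns of $\partial_xJ$ and $\partial_yJ$ lie in $W$, so $W$ depends only on $(s,u)$.

Fix $(s,u)$. Near each $(x,y)$ there is a vector $\beta$ with $\beta^\top\Phi=f(x)$. After orthogonal projection we may take $\beta\in W$. Differentiating gives

$$
\beta=J(J^\top J)^{-1}z(x), \tag{7}
$$

where $z(x)$ lists the corresponding derivatives $\partial_x^i\partial_y^jf(x)$. So $\beta$ is unique, smooth, and locally constant in $(x,y)$. We obtain a smooth function $\beta(s,u)$ such that, on the whole box,

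$$
\beta(s,u)^\top\Phi(C)=f(x). \tag{8}
$$

Evaluate (7) at $C=\operatorname{diag}(1,\tau)$ for $\tau$ near $1$. Then $x=1$, $u=\tau s$, and the columns of $J$ are

$$
(1+su)^{-i}\,D^{i+j}\Phi_C\big[\underbrace{a_ua_u^\top,\dots,a_ua_u^\top}_{i},\underbrace{b_sb_s^\top,\dots,b_sb_s^\top}_{j}\big].
$$

Since $C$ does not depend on $s$, the function $\beta(s,\tau s)$ is rational in $s$, with degree bounded independently of $\tau$. By Lemma 1, whose proof excludes only the zero set of a nonzero polynomial, all coordinates of $\beta$ are rational on a common nonempty open set $O$.

The matrices (5) with $(s,u)\in O$ form an open set, so one of them has $c_{12}\neq0$. For this $C$ and for $s$ in an interval, (6) and (8) give

$$
f(c_{11}+c_{12}s)=\beta(s,u_C(s))^\top\Phi(C).
$$

The right side is rational in $s$. ∎

*Proof of Proposition 4.* For a Laurent polynomial, take as features the monomials of degree at most $m$ in the entries of $C$, and those in the entries of $C^{-1}$. They suffice because $p_j=w_j^\top Cw_j$ and $p_j^{-1}=a_j^\top C^{-1}a_j$.

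For the converse, put $\varphi(t)=f(e^t)$. Rescaling the first column of $A_0$ shows that all small translates of $\varphi$ lie in the span of $1$ and the coordinates of

$$
t\mapsto\Phi\big(A_0\operatorname{diag}(e^t,1,\dots,1)A_0^\top\big).
$$

Let $V_\varepsilon$ be the span of the translates by less than $\varepsilon$. These spaces are nested and eventually finite-dimensional, so $V_\varepsilon=V_{2\varepsilon}$ for small $\varepsilon$. This space is invariant under small translations, and hence under all translations. They act on it as a continuous one-parameter group, that is, by a matrix exponential. Therefore $\varphi$ is real analytic.

Apply Lemma 2 to $S\mapsto\Phi(A_0\operatorname{diag}(S,I_{P-2})A_0^\top)$, with frames near $I$. It shows that $f$ is rational on an interval, and then on $(0,\infty)$ by analyticity. The dilates $f(c\,\cdot)$ span a finite-dimensional space, so together they have finitely many complex poles. The only possible finite pole is therefore $0$. ∎

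### A.3 Three features cannot represent higher powers

For $\theta\in\mathbb R$, let $\nabla^\theta$ be the torsion-free connection with Christoffel map

$$
\Gamma_C(X,Y)=\frac{\theta-1}{2}\big(XC^{-1}Y+YC^{-1}X\big). \tag{9}
$$

These are the connections of [7, 8]. They are invariant under congruences, and $\nabla^0$ is the Levi-Civita connection of (4). A curve $A\operatorname{diag}(p_j(t))A^\top$ is a geodesic exactly when each $p_j^\theta$ is affine in $t$, with $\log p_j$ in place of $p_j^\theta$ if $\theta=0$.

The following lemma is a form of the holonomy obstruction in [7].

**Lemma 3.** *Let $h$ be a $\nabla^\theta$-parallel symmetric $2$-tensor on an open subset of $\mathcal S_2^{++}$. If $\theta\notin\{-1,0,1\}$, then $h_C(aa^\top,aa^\top)=0$ for all $C$ and $a$.*

*Proof.* From (9), the curvature at $I$ is

$$
R(X,Y)Z=\frac{\theta^2-1}{4}\,[[X,Y],Z]. \tag{10}
$$

Curvature operators are skew for a parallel tensor. When $\theta^2\neq1$, such a tensor is therefore invariant at $I$ under conjugation by rotations. Using a quarter turn and a congruence, we get

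$$
h_C(aa^\top,aa^\top)=h_C(bb^\top,bb^\top)
$$

for every frame $(a,b)$ of $C$.

Along the flat of this frame, the fields $p_1^{1-\theta}aa^\top$ and $p_2^{1-\theta}bb^\top$ are parallel. Their squared $h$-lengths are thus constants $k_1,k_2$. The preceding identity, applied to the frames $(\sqrt{p_1}a,\sqrt{p_2}b)$, gives $k_1p_1^{2\theta}=k_2p_2^{2\theta}$ near $(1,1)$. Since $\theta\ne0$, both constants vanish. Finally, every nonzero vector is proportional to a column of some frame of $C$. ∎

**Lemma 4.** *Let $\theta\ge3$ be an integer and let $\mathcal B$ be a nonempty open set of frames. There is no smooth local diffeomorphism $\Phi:\{BB^\top:B\in\mathcal B\}\to\mathbb R^3$ with the following property: for each $B\in\mathcal B$ there is a one-dimensional subspace $L_B$ such that, near $(1,1)$, the map $\Phi_B$ modulo $L_B$ is affine in $(p_1^\theta,p_2^\theta)$.*

*Proof.* Suppose that $\Phi$ exists. We may replace $\mathcal B$ by any nonempty open subset. Let

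$$
H_C(X,Y)=D^2\Phi_C[X,Y]-D\Phi_C[\Gamma_C(X,Y)]
$$

be the $\nabla^\theta$-Hessian of $\Phi$. By hypothesis,

$$
H_C(X,X)\in L_B\quad\text{for $C\in\mathcal F_B$ near $BB^\top$ and $X$ tangent to }\mathcal F_B. \tag{11}
$$

*Step 1: no nonzero vector $\lambda$ is orthogonal to $L_B$ for an open set of frames.* The frames of a given $C$ in such a set sweep out an open set of tangent vectors. By (11), we would have $\lambda^\top H=0$ on an open set. The form $\omega=d(\lambda^\top\Phi)$ would then be parallel. Lemma 3, applied to $\omega\otimes\omega$, shows that $\omega$ vanishes on all rank-one matrices. So $\omega=0$, which contradicts the invertibility of $D\Phi$.

*Step 2: the line $L_B$ depends quadratically on the flat.* As in Step 1, $H$ is not identically zero on any open set. After shrinking $\mathcal B$, relation (11) therefore determines $L_B$ as a smooth function of the flat.

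Label the flat of $(a,b)$ by the point $[a\odot b]$ of the projective plane $\mathbb P(\mathcal S_2)$. Its linear span is

$$
\{X:\operatorname{Tr}(\operatorname{adj}(X)\,(a\odot b))=0\},
$$

where the adjugate is linear on $2\times2$ matrices. The flats through $C$ thus form a projective line, and these lines fill an open set of lines as $C$ varies. Along such a line, the spans can be written $\operatorname{span}(C,X_0+tX_1)$ with $t$ a projective parameter and $H_C(X_0,X_0)\neq0$. By (11), $L_B$ is then spanned by

$$
H_C(X_0+tX_1,X_0+tX_1),
$$

which has degree at most two in $t$.

Apply Lemma 1 to the affine coordinates of $L_B$, in an affine chart of $\mathbb P(\mathcal S_2)$ centered at one of these flats. After shrinking $\mathcal B$ again,

$$
L_B=\mathbb R\,e(a\odot b),
$$

where $e$ is a triple of coprime homogeneous polynomials of the same degree. They have finitely many common zeros in the complex projective plane. Restricting to one of our lines that avoids these zeros shows, as in [13], that the degree is at most two. Multiplying by linear forms if necessary, we take the degree to be exactly two. By Step 1, the three components of $e$ are linearly independent.

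*Step 3: the exponent is three.* Move a frame of $\mathcal B$ to $I$ and use the coordinates (5). With $\times$ the cross product, set

$$
\Psi(C,s)=e(Cw_s\odot b_s)\times D\Phi_C[b_sb_s^\top]. \tag{12}
$$

This is a polynomial of degree at most six in $s$.

On each flat, $e(a_u\odot b_s)\times\Phi$ is affine in $(x^\theta,y^\theta)$. Its derivative in $y$ is $y^{\theta-1}$ times a smooth function of $(s,u)$. Since $Cw_s=xa_u$, multiplying this derivative by $x^2$ gives $\Psi$. Substituting $y=\det C/(x(1+su))$ and using (6), we obtain

$$
\Psi(C,s)=(\det C)^{\theta-1}(c_{11}+c_{12}s)^{3-\theta}\,r(s,u_C(s)) \tag{13}
$$

for a smooth function $r$ with values in $\mathbb R^3$.

Taking $C=\operatorname{diag}(1,\tau)$ shows that $r(s,\tau s)$ is a polynomial of degree at most six. By Lemma 1, $r$ agrees with a polynomial $\rho(s,u)$ on an open sector. The matrices (5) with $(s,u)$ in this sector contain an open ball $\Omega$. For $C\in\Omega$, identity (13) holds with $\rho$ in place of $r$ for $s$ in an interval. It then holds as an identity of rational functions of $s$.

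We have $\rho\ne0$. Otherwise, by homogeneity and continuity, $e(a\odot b)\times D\Phi_C[bb^\top]=0$ for every frame $(a,b)$ of every $C\in\Omega$. Exchanging $a$ and $b$ shows that $e(a\odot b)$ is parallel to two independent vectors. This would force $e=0$.

Let $m$ be the degree of $\rho$ in $u$. Choose $C\in\Omega$ with $c_{12}\ne0$ such that the coefficient of $u^m$ in $\rho$ does not vanish at $s_0=-c_{11}/c_{12}$. The numerator of $u_C$ at $s_0$ is $-\det C/c_{12}\neq0$. If $m+\theta-3>0$, the right side of (13) has a pole of that order at $s_0$. The left side is a polynomial, so $\theta=3$ and $m=0$. Thus

$$
\Psi(C,s)=(\det C)^2\rho(s)\qquad(C\in\Omega,\ s\in\mathbb R). \tag{14}
$$

*Step 4: the exponent is not three.* For fixed $s$, the vector $Cw_s$ ranges over an open set as $C$ ranges over $\Omega$. By (12) and (14),

$$
\rho(s)^\top e(a\odot b_s)=0\ \text{ for all }a,\qquad
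\rho(s)^\top D\Phi_C[b_sb_s^\top]=0\ \text{ for all }C\in\Omega. \tag{15}
$$

In particular, $e(b_s\odot b_t)$ is orthogonal to both $\rho(s)$ and $\rho(t)$.

Suppose that the values of $\rho$ span a subspace $V$ of dimension one or two. Then $\rho(s)$ and $\rho(t)$ span $V$ for generic $(s,t)$. Since the points $[b_s\odot b_t]$ fill an open set, all values of $e$ are orthogonal to $V$. This contradicts Step 2.

Hence $\rho(s_1),\rho(s_2),\rho(s_3)$ form a basis of $\mathbb R^3$ for generic $(s_1,s_2,s_3)$. Differentiate the second identity in (15) twice in $C$. By symmetry of $D^3\Phi$, the vector

$$
D^3\Phi_C\big[b_{s_1}b_{s_1}^\top,\ b_{s_2}b_{s_2}^\top,\ b_{s_3}b_{s_3}^\top\big]
$$

is orthogonal to each $\rho(s_i)$, so it is zero. The matrices $b_sb_s^\top$ span $\mathcal S_2$, so $D^3\Phi=0$ on $\Omega$. By (12), $\Psi$ is then a polynomial of degree at most three in $C$. By (14), it has degree four. This is a contradiction. ∎

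### A.4 Proof of Proposition 2

Sufficiency follows from Proposition 1 and [2, Prop. 2]. For necessity, let $g$ be exact for $f$.

**Step 1: reduction to hypersurfaces.** Put

$$
\mathcal G=\{\operatorname{diag}(S,p_3,\dots,p_P):S\in\mathcal S_2^{++},\ p_j>0\}.
$$

This is the set fixed by the polarity reversals of sensors $3,\dots,P$. These are isometries, so $\mathcal G$ is totally geodesic. This is our only use of polarity invariance. For $P=2$, $\mathcal G$ is the whole manifold.

The dimension of $\mathcal G$ is $P+1$. Each frame $B$ defines a hypersurface $\widetilde{\mathcal F}_B=\{S\in\mathcal F_B\}$ of $\mathcal G$, with coordinates $p_1,\dots,p_P$. We may permute and rescale the columns of the mixing matrix $\operatorname{diag}(B,I_{P-2})$. On samples from $\widetilde{\mathcal F}_B$, exactness therefore applies to each target

$$
f(cp_j),\qquad c>0,\quad 1\le j\le P. \tag{16}
$$

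**Step 2: from samples to identities.** Let $\mathcal F$ be one of these hypersurfaces. Let $\mathcal N$ be $\mathcal G$, or $\mathcal F$ itself if it is totally geodesic, and put $m=\dim\mathcal N$. Take a small ball $U$ centered on $\mathcal N$, as in Section 2.1. Suppose that $M\in\mathcal N\cap U$ and $C_0,\dots,C_m\in\mathcal F\cap U$ satisfy:

$$
\text{the vectors }\operatorname{Log}_M(C_i)\text{ form a simplex in }T_M\mathcal N\text{ with $0$ in its interior.} \tag{17}
$$

We claim that each target (16) is an affine function of $\operatorname{Log}_M$ on $\mathcal F\cap U$.

Let $t_i>0$ be the barycentric coordinates of $0$. By (3), $M$ is the mean of the $C_i$ with these weights. Given $C\in\mathcal F\cap U$, form a sample with one copy of $C$ and $\lceil nt_i\rceil$ copies of each $C_i$. Its mean $M_n$ lies in $\mathcal N$ and tends to $M$.

For large $n$, the vectors $\operatorname{Log}_{M_n}(C_i)$ form an affine basis of $T_{M_n}\mathcal N$. Let $\lambda_i^n$ be the barycentric coordinates of $\operatorname{Log}_{M_n}(C)$ in this basis. For a target $Y$ from (16), exactness gives $Y(C)=\sum_i\lambda_i^nY(C_i)$. In the limit, the $\lambda_i^n$ become the barycentric coordinates of $\operatorname{Log}_M(C)$. This proves the claim.

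**Step 3: two cases.**

*Case I: all the hypersurfaces are totally geodesic.* Take $\mathcal N=\mathcal F$. Condition (17) can then be met at every $M\in\mathcal F$.

*Case II: some $\mathcal F$ has nonzero second fundamental form at a point $C_0$.* Take $\mathcal N=\mathcal G$ and center $U$ at $C_0$. The set $\operatorname{Log}_{C_0}(\mathcal F\cap U)$ lies in no affine hyperplane of $T_{C_0}\mathcal G$, since otherwise the geodesics tangent to $\mathcal F$ at $C_0$ would stay in $\mathcal F$. So we can choose $C_1,\dots,C_m\in\mathcal F\cap U$ such that the logarithms of $C_0,\dots,C_m$ at $C_0$ are affinely independent.

Give these points positive weights, with the weight of $C_0$ close to $1$. Their mean $M$ is close to $C_0$ and satisfies (17). This condition persists when the $C_i$ are moved slightly and $M$ is kept fixed. By Step 2, the targets (16) are affine in the *same* chart $\operatorname{Log}_M$ on $\widetilde{\mathcal F}_B\cap U$, for all frames $B$ near a frame of $\mathcal F$.

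**Step 4: the link is a power or a logarithm.** In either case there is a hypersurface with an open coordinate box on which all the targets (16) lie in a space of dimension at most $P+1$, modulo constants. Rescale the powers so that this box contains $(e^{-\varepsilon},e^\varepsilon)^P$.

Let $d$ be the dimension of the span of the functions $f(c\,\cdot)$ on $(e^{-\varepsilon},e^\varepsilon)$, modulo constants. Functions of distinct coordinates are independent modulo constants, so $Pd\le P+1$. As $P\ge2$, this gives $d\le1$. With $\varphi(t)=f(e^t)$, we can therefore write

$$
\varphi(t+h)-\varphi(t)=\kappa(t)\eta(h)\qquad(t\in\mathbb R,\ |h|<\varepsilon),
$$

where $\eta$ is continuous and nonconstant.

Integrating in $h$ against a test function $\chi$ with $\int\chi=0$ and $\int\chi\eta=1$ shows that $\kappa$ is smooth. A test function of integral $1$ then shows that $\varphi$ is smooth, and hence so is $\eta$. Differentiating at $h=0$ gives $\varphi'=\eta'(0)\kappa$ and $\varphi''=\eta''(0)\kappa$. Since $\varphi$ is nonconstant, $\eta'(0)\neq0$, and $\varphi''=\theta\varphi'$ for a constant $\theta$. Thus $f$ is equivalent to $p^\theta$, or to $\log p$ if $\theta=0$.

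**Step 5: Case I gives $\theta\in\{-1,0,1\}$.** By Step 2, each $f(p_j)$ is affine along the geodesics of each hypersurface. These curves are therefore geodesics of $\nabla^\theta$. Every tangent vector to $\mathcal G$ is tangent to one of the hypersurfaces, and a torsion-free connection is determined by its parametrized geodesics. So the Levi-Civita connection of $\mathcal G$ is $\nabla^\theta$.

Fix $p_3,\dots,p_P$. By (9), the resulting copy of $\mathcal S_2^{++}$ is totally geodesic, and $g$ restricts to a positive definite $\nabla^\theta$-parallel tensor on it. Lemma 3 gives $\theta\in\{-1,0,1\}$.

**Step 6: Case II gives $\theta\in\{\pm1,\pm2\}$.** Fix $p_3,\dots,p_P$ at their values at $C_0$. The chart $\operatorname{Log}_M$ restricts to an immersion $\widehat\Phi$ of an open subset of $\mathcal S_2^{++}$. By Step 3, it satisfies the hypotheses of Lemma 2. So $f$ is rational on an interval, and $\theta$ is a nonzero integer.

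On each hypersurface of Step 3, the functions $p_1^\theta,\dots,p_P^\theta$ are affine in $\operatorname{Log}_M$. The $P$ linear forms involved are independent, because the differentials $dp_j$ are. Their common kernel in $T_M\mathcal G\simeq\mathbb R^{P+1}$ is a line. Modulo this line, $\operatorname{Log}_M$ is affine in $(p_1^\theta,\dots,p_P^\theta)$.

Compose $\widehat\Phi$ with a linear map to $\mathbb R^3$ that makes it a local diffeomorphism near the upper block of $C_0$. Call the result $\Phi$. For an open set of frames, $\Phi_B$ is affine in $(p_1^\theta,p_2^\theta)$ modulo a line. Lemma 4 excludes $\theta\ge3$.

Matrix inversion sends $\mathcal F_B$ to $\mathcal F_{B^{-\top}}$ and each power to its reciprocal. Applying Lemma 4 to $S\mapsto\Phi(S^{-1})$ excludes $\theta\le-3$. ∎

### A.5 Proof of Proposition 3

The metrics (4) share their logarithms and means with the geometric metric, so they are exact for $\log p$ by [2, Prop. 2].

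Conversely, let $g$ be exact for $\log p$. Step 6 of Appendix A.4 rules out Case II. By Step 5, the Levi-Civita connection of $g$ on $\mathcal G$ is $\nabla^0$.

Every orthogonally invariant inner product on $\mathcal S_P$ has the form $\gamma\operatorname{Tr}(X^2)+\delta\operatorname{Tr}(X)^2$ [6, Thm. 2.1], and this applies to $g_I$. For $P=2$ no assumption is needed: (10) makes $g_I$ invariant under rotations, which act trivially on scalar matrices and irreducibly on traceless ones.

Let $g'$ be the metric (4) that agrees with $g$ at $I$. Both metrics are $\nabla^0$-parallel on the connected manifold $\mathcal G$, so they agree on $T\mathcal G$. This settles $P=2$.

For $P\ge3$, we reduce to diagonal matrices as in [6]. Let $e_1,\dots,e_P$ be the standard basis. At a diagonal matrix, polarity invariance makes the diagonal directions and the lines $\mathbb R(e_i\odot e_j)$, $i<j$, mutually orthogonal for both metrics. We have shown that the metrics agree on the diagonal directions and on $e_1\odot e_2$, at every diagonal matrix. Permuting the sensors gives agreement on every $e_i\odot e_j$. The spectral theorem and orthogonal invariance then give $g=g'$ everywhere. ∎

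### A.6 Proof of Proposition 5

For a subspace $V$ of dimension $R$, let $\mathcal S(V)\simeq\mathcal S_R^{++}$ be the set of matrices in $\mathcal S^+_{P,R}$ with range $V$. It is open in the fixed set of conjugation by the orthogonal reflection across $V$. It is therefore totally geodesic whenever this conjugation is an isometry.

For necessity, let $V$ be the span of the first $R$ coordinate vectors. An exact polarity-invariant metric restricts to an exact polarity-invariant metric on $\mathcal S(V)$, and Proposition 2 applies.

For sufficiency with $f=p^k$, pull back the Frobenius metric on $\mathcal S^+_{P,R}$ by the diffeomorphism $C\mapsto C^k$. Negative powers are taken using the pseudo-inverse $C^+$. For $f=\log$, use a metric of the type introduced in [12]:

$$
g_C(X,X)=\operatorname{Tr}(C^+XC^+X)+\|D\Pi_C[X]\|_F^2,\qquad\Pi(C)=CC^+.
$$

It is positive definite, because the second term vanishes only on directions that preserve the range, and the first term is positive definite on those.

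All five metrics are orthogonally invariant, so every $\mathcal S(V)$ is totally geodesic. On $\mathcal S(V)$ they restrict to the power-Euclidean or geometric metric. Each model lies in a single $\mathcal S(V)$, so exactness follows from the full-rank case. ∎
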